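# Judge an Agent by Its Seeds: Lifetime Limits on Private-State Leakage under Passive Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In a single round, matching the authorised law of an agent's messages says little about what they disclose. We show that a passive audit can nevertheless limit disclosure over an unbounded number of adaptive rounds. The monitor needs no trusted pairing of messages with private states, and the honest message law need not change. It suffices that the monitor issues the sampling seed one round at a time and that the receiver does not see it.

For any finite law of a seed and a message, we determine exactly the largest correlation between a secret and the receiver's whole view that a law-preserving sender can create. We also determine the exact exponent for recovering a long secret, at every key rate. An explicit monitor guarantees the same exponent against senders that do not preserve the law.

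We then optimise over seeds. A non-trivial lifetime guarantee exists if and only if the honest message determines no attribute of the private record. The best squared correlation equals, within a factor of 8, the largest shift that one honest message causes in the posterior of the record. If the honest sender is $\varepsilon$-locally private, no keyless sender delivers an $m$-bit secret to a known decoder undetected with probability above $2^{-m+O(\sqrt\varepsilon)(m+\log(1/\alpha))}$, where $\alpha$ is the false-alarm rate. This bound is independent of the number of rounds and of all alphabet sizes. The guarantees are information-theoretic, and the monitor is not efficient in general.

## 1. Introduction

A covert channel with a low rate will deliver a secret if it stays open long enough. Suppose that an assistant with access to private files talks to an outside agent for months. If the assistant is compromised, a hundredth of a bit per message is ample for a password. Its owner needs a guarantee that does not weaken as the conversation grows.

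Pandey, Duttagupta, Zou and Bhati [1] study a passive monitor that knows the honest sender but not the private record behind each message. They characterise the leakage compatible with one audited round, and show that matching even the task-conditioned message law can leave a full bit exposed. They observe that their multi-round range is only an outer bound for causal senders, and they leave adaptive senders and richer interactions open. Their remedy, a canonical interface, gives up free text and bounds leakage per round. Verification with a fixed seed [2] keeps free text, but it needs the prompt and limits the rate of leakage. We therefore ask: *can a monitor that is never given the private state protect a secret for the whole lifetime of an agent?*

A small example suggests how. In each round the honest sender holds a fresh fair bit and reports it correctly with probability $0.505$. The monitor implements this with a seed. With probability $0.99$ the seed dictates a random message, and otherwise it tells the sender to report its bit. A compromised sender chooses one message in every hundred, so a receiver that saw the seeds could learn any secret. Now hide the seeds from the receiver. Theorem 3.1 shows that a keyless sender that preserves the joint law of seeds and messages cannot convey one fair bit with probability above $0.55$. This holds for every code and every number of rounds.

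The reason is that a fixed share of the variance of any function of the messages comes from the seeds. Each seed is independent of the secret when it is drawn, so that share cannot be aligned with the secret. We make this argument exact and show that almost every honest sender admits suitable seeds.

**Contributions.**

- **Exact lifetime limits (Sect. 3).** The largest compatible correlation is $\sqrt{1-\sigma^2}$, where $\sigma$ is the least singular value of the one-round audited law (Theorem 3.1). A one-round norm inequality gives the exact recovery exponent at every key rate (Theorem 3.3). Either every secret can be conveyed almost perfectly, or recovery is exponentially unlikely in the length of the secret (Proposition 3.4).
- **A monitor for arbitrary senders (Sect. 4).** A test on a single transcript guarantees that exponent against every causal sender. It depends on the suspected decoders but not on the sender (Theorem 4.1).
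- **Optimal seeds (Sect. 5).** We characterise the honest senders that admit a lifetime guarantee and find the best correlation up to a constant factor (Theorem 5.1, Corollary 5.2). For $\varepsilon$-locally private senders the exponent is $1-O(\sqrt\varepsilon)$, and this order is optimal (Theorem 5.3).
- **Canonical interfaces (Sect. 5.3).** An audited interface with one output per route and error $\varepsilon$ has lifetime advantage $O(\sqrt\varepsilon)$. One additional output, such as `REJECT`, allows every secret through (Corollary 5.4).

Proofs not given in the main text are in Appendix A.

## 2. Model

All alphabets are finite and the number of rounds $T$ is arbitrary. We write $\log$ for the binary logarithm.

### 2.1 Rounds and the Reference Law

Round $t$ has three steps.

1. A public input $X_t$ is drawn from a known law that depends on the public history $(X^{t-1},Z^{t-1})$. We call $c_t=(X^t,Z^{t-1})$ the *context*.
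2. An *audit variable* $R_t\sim\pi_{c_t}$ is shown to the sender and the monitor, but not to the receiver.
3. The sender emits $Z_t$. Given everything the monitor has seen, the reference sender's message has law $\beta_{c_t,R_t}$.

Each draw in steps 1 and 2 is *fresh*: given the public variables that precede it, it is independent of everything else so far, including the secret and key introduced below. Public inputs can model tasks, tool outputs and the replies of a colluding receiver with private coins. The audit variable can be a seed, or a task state known to the monitor.

The receiver's view is $V=(X^T,Z^T)$. The monitor's log is $O=O^T$, where $O^t=(X^t,R^t,Z^t)$. We write $P_0$ and $\mathbb E_0$ for the reference law of $O$ and its expectation, and put $\lambda_c(r,z)=\pi_c(r)\beta_{c,r}(z)$. The audit is *stationary* with law $\lambda$ if there are no public inputs and $\lambda_c=\lambda$ for all $c$. Our upper bounds hold for general audits, and our attacks already work for stationary ones.

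### 2.2 Causal Senders

The sender holds a secret $M$ and may share a key $\xi$ with the receiver. A *causal sender* is any family of kernels
$$Q_t(z\mid M,\xi,O^{t-1},X_t,R_t).$$
This covers private memory, private coins and unbounded computation. The sender is *conforming* if the law of $O$, averaged over $(M,\xi)$, is $P_0$. No monitor can distinguish a conforming sender from the reference.

The maximal correlation $\rho_{\max}(M;V)$ is the largest correlation between a real function of $M$ and a real function of $V$. A bound on it protects all attributes of $M$ at once.

### 2.3 Parameters of a Single Round

Fix $\lambda(r,z)=\pi(r)\beta_r(z)$ with message marginal $\beta$, and omit symbols of probability zero. Define
$$\rho(\lambda)^2=\max_{\varphi\text{ non-constant}}\frac{\mathbb E\operatorname{Var}(\varphi(Z)\mid R)}{\operatorname{Var}\varphi(Z)},\qquad \sigma^2=1-\rho^2, \tag{1}$$
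with $\rho=0$ if $Z$ is constant. Thus $\sigma$ is the least singular value of $\varphi\mapsto\mathbb E[\varphi(Z)\mid R]$ on $L^2(\beta)$. In particular, $\rho<1$ if and only if the matrix $(\beta_r(z))_{r,z}$ has full column rank.

Write $\|g\|_a$ and $\|g\|_{a,r}$ for the $L^a$ norms under $\beta$ and $\beta_r$. Let $\mathcal H(\lambda)$ be the set of pairs $(s,u)$ with $0<u\le s\le1$ such that
$$\mathbb E\,\|g\|_{1/u,R}\le\|g\|_{1/s}\qquad\text{for all }g\ge0. \tag{2}$$
Jensen's inequality gives $(s,s)\in\mathcal H$. Membership is preserved when $u$ is increased up to $s$. For $\gamma\ge0$ put
$$\theta(\gamma)=\sup_{(s,u)\in\mathcal H}\bigl(s-(1+\gamma)u\bigr)\ge0,\qquad\theta=\theta(0).$$

## 3. Leakage Under a Fixed Transcript Law

### 3.1 Compatible Correlation

**Theorem 3.1 (Lifetime correlation).**

*(a) If $\rho(\lambda_c)\le\rho$ in every context, then every conforming causal sender satisfies $\rho_{\max}(M;V)\le\rho$, for every $T$.*

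*(b) For a stationary audit, the supremum of $\rho_{\max}(M;V)$ over $T$, secrets and conforming causal senders equals $\rho=\rho(\lambda)$. Without a key, the supremum of the probability of recovering a fair bit lies in*
$$\Bigl[\tfrac12+\tfrac1\pi\arcsin\rho,\ \tfrac12+\tfrac12\rho\Bigr].$$
*If $\rho=1$, every finite secret can be recovered without a key with probability arbitrarily close to $1$.*

For (a), the monitor's posterior on $M$ moves only when a message arrives, whereas its prediction of the receiver's output also moves when a seed arrives. For (b), the sender steers that posterior so that the secret and the receiver's statistic behave like quantised Gaussians with correlation $\rho$ (Appendix A.1).

### 3.2 An Inequality for Causal Senders

Long secrets require a bound for rare events. Suppose that $(s,u)\in\mathcal H(\lambda_c)$ in every context, and let $y\ge0$ be a function of $V$. Put $y_t=\mathbb E_0[y\mid O^t]$. The reference law of later rounds depends only on the public history, so $y_t$ is a function of $(c_t,Z_t)$. We write $y_t(z)$ for its value at $Z_t=z$, and define
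$$w_t=\sum_z\beta_{c_t,R_t}(z)\,y_t(z)^{s/u},\qquad Q^y_t(z)=\frac{\beta_{c_t,R_t}(z)\,y_t(z)^{s/u}}{w_t}, \tag{3}$$
with $Q_t^y=\beta_{c_t,R_t}$ if $w_t=0$. This is a hypothetical sender that steers towards large $y$. Let $\Lambda_y$ be its density with respect to $P_0$.

**Lemma 3.2.** *Let $Q$ be the law of $O$ under a causal sender, given a value of $(M,\xi)$. Let $\mathcal E=\{P_0(O)>0,\ y>0\}$. Then*
$$\mathbb E_Q\bigl[y^s\Lambda_y^{-u}\mathbf 1_{\mathcal E}\bigr]\le(\mathbb E_0y)^s. \tag{4}$$
*If $Q$ has density $q$ with respect to $P_0$, then also*
$$\mathbb E_Q\bigl[y^sq^{-u}\bigr]\le(\mathbb E_0y)^s. \tag{5}$$

*Proof.* Put $A_t=w_t^u/y_{t-1}^s$ if $P_0(O^{t-1})>0$ and $y_{t-1}>0$, and $A_t=0$ otherwise. This factor does not involve $Z_t$, and $(X_t,R_t)$ has the same conditional law under every causal sender. Average over $R_t$ using (2) with $g=y_t(\cdot)^s$, and then over $X_t$ using the concavity of $x^s$. This gives $\mathbb E_Q[A_t\mid O^{t-1}]\le1$, so $\mathbb E_Q\prod_tA_t\le1$. On $\mathcal E$ all $y_t$ and $w_t$ are positive, and
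$$\Lambda_y^u\prod_tA_t=\prod_t\frac{y_t^s}{y_{t-1}^s}=\frac{y^s}{(\mathbb E_0y)^s}.$$
This proves (4).

For (5), apply (4) to the sender with kernels $(1-u)Q_t+uQ^y_t$. By the arithmetic–geometric mean inequality in each round, its density is at least $q^{1-u}\Lambda_y^u$ wherever $q>0$ and $y>0$. ∎

### 3.3 Recovery of Long Secrets

Let $M$ and $\xi$ be independent and uniform on $m$ and $\kappa$ bits. Write $p(m,\kappa)$ for the supremum of $\Pr[d(V,\xi)=M]$ over $T$, decoders $d$ and conforming causal senders.

**Theorem 3.3 (Lifetime recovery).**

*(a) If $(s,u)\in\mathcal H(\lambda_c)$ in every context, then*
$$p(m,\kappa)\le2^{-sm+u(m+\kappa)}.$$
*For any law of $(M,\xi)$, every conforming causal sender also satisfies $I(M;V\mid\xi)\le(u/s)H(M,\xi)$.*

*(b) For a stationary audit and every $\gamma\ge0$,*
$$\lim_{m\to\infty}-\frac1m\log p(m,\lfloor\gamma m\rfloor)=\theta(\gamma).$$

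The attack in (b) reserves one block of rounds for each secret and key, and distorts only that block. A correction then makes it conform exactly (Appendix A.2).

The exponent is positive under the rank condition of Sect. 2.3. To quantify this, let
$$D=\max_z\frac{\mathbb E\sqrt{\beta_R(z)}}{\beta(z)}\ge1,$$
which measures how widely the message is spread once $R$ is known.

**Proposition 3.4 (Exponent and correlation).** *We have $\bigl(\tfrac12,\tfrac12-\tfrac{\sigma^2}{5000D^3}\bigr)\in\mathcal H$, and*
$$\frac{\sigma^2}{5000D^3}\le\theta\le\frac{1-\rho}{1+\rho}.$$
*Hence $\theta>0$ if and only if $\rho<1$.*

### 3.4 Lookahead

**Corollary 3.5.** *In a stationary audit, suppose that the sender receives the audit variables in batches of $k$. The supremum in Theorem 3.1(b) becomes $\sqrt{1-\sigma^{2k}}$. If the sender sees all of $R^T$ in advance and $Z$ is not a function of $R$, it can conform and convey a fair bit with probability arbitrarily close to $1$.*

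Indeed, such a sender is causal for $\lambda^{\otimes k}$, whose least singular value is $\sigma^k$, and $\sigma<1$ when $Z$ is not a function of $R$. The block senders of [1, Sect. 3.3] are therefore far stronger than causal ones, and seeds must not be issued early.

## 4. Monitoring Senders That Change the Law

A deployed monitor sees one log, and the sender need not conform. As in [1], we let the monitor know which attacks are suspected, but we use only their decoders. Let $d_1,\dots,d_{2^\kappa}$ be a list of possibly randomised decoders. It can enumerate the keys of one scheme, or all decoders with a $\kappa$-bit description.

Put $y_{j,v}=\Pr[d_j=v\mid V]$ and $b_{j,v}=\mathbb E_0y_{j,v}$. For $0<\alpha<1$, the monitor raises an alarm if $P_0(O)=0$ or
$$b_{j,v}\,\Lambda_{y_{j,v}}\ge2^\kappa/\alpha\qquad\text{for some }j,v. \tag{6}$$

**Theorem 4.1 (Detection or failure).** *Let $(s,u)\in\mathcal H(\lambda_c)$ in every context. The reference sender triggers the alarm with probability at most $\alpha$. Suppose that the receiver uses $d_\xi$ and that $\Pr[M=v\mid\xi]\le2^{-m}$ for all $v$. Then for every $T$ and every causal sender,*
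$$\Pr[d_\xi=M\text{ and no alarm}]\le(2^\kappa/\alpha)^u\,2^{-(s-u)m}.$$

*Proof.* Each $\Lambda_y$ has mean $1$ under $P_0$. By Markov's inequality, the false-alarm probability is at most $\sum_{j,v}b_{j,v}\alpha2^{-\kappa}=\alpha$.

Now condition on $(M,\xi)=(v,j)$ and drop the subscripts. If $b=0$, success without an alarm is impossible. Otherwise $y\le y^s$, and without an alarm $\Lambda_y<2^\kappa/(\alpha b)$. By (4), success without an alarm has probability at most $(2^\kappa/\alpha)^ub^{s-u}$. Finally, concavity gives
$$\sum_v\Pr[M=v\mid\xi=j]\,b_{j,v}^{s-u}\le\Bigl(\sum_v2^{-m}b_{j,v}\Bigr)^{s-u}=2^{-(s-u)m}.\qquad∎$$

**Honest senders with persistent memory.** The reference sender may also depend on a hidden variable that takes $2^\ell$ values and persists across rounds. Suppose that the hypotheses hold given each value, with the same laws in steps 1 and 2. Run one monitor per value and raise an alarm when all of them do. The false-alarm rate stays at most $\alpha$, and a union bound multiplies the recovery bound by $2^\ell$.

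## 5. Seeded Sampling

We now choose the audit variable. Fix a context and include the task state in it, so that the receiver may know the task. The honest sender holds a fresh private record $N\sim\mu$, and on record $n$ it emits a message with law $P_n$. Put $\beta=\sum_n\mu(n)P_n$.

A *seeding* is a random table $R=(Z_n)_n$, independent of $N$, in which each entry $Z_n$ has law $P_n$. The honest sender emits $Z=Z_N$. The joint law of task, record and message is unchanged, and hence so is every utility. The monitor is not told $N$, and a compromised sender may emit any entry.

Any sampler driven by a seed defines such a table implicitly. Keeping some of its coins from the monitor can only increase (1). We use two standard samplers.

- **Gumbel seeding.** Draw independent unit exponentials $(E_z)_z$ and put $Z_n=\arg\min_zE_z/P_n(z)$.
- **Rejection seeding.** Let $L=\max_{n,z}P_n(z)/\beta(z)$. Draw independent candidates $Y_i\sim\beta$ and uniforms $U_i\in[0,1]$. Let $Z_n$ be the first $Y_i$ with $U_i\le P_n(Y_i)/(L\beta(Y_i))$.

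### 5.1 The Best Seeding

We measure the honest sender's own disclosure by $L$ and by
$$\rho_0=\rho_{\max}(N;Z),\qquad\Delta=\max_z\operatorname{TV}(P_{N\mid Z=z},\mu).$$

**Theorem 5.1 (Optimal seeds).**

*(a) Every seeding has $\rho^2\ge\max\{\rho_0^2,\Delta\}$.*

*(b) Gumbel seeding has $\rho^2\le8\Delta$.*

*(c) Rejection seeding has $1-\rho^2\ge(1-\rho_0^2)^2/(2L-1)$ and $D\le2L$.*

The best lifetime correlation is thus between $\sqrt\Delta$ and $\sqrt{8\Delta}$. The worst message matters, however rare it is, because a patient sender can wait for the rounds in which that message is available.

On finite alphabets, $\rho_0=1$ exactly when some non-constant function of $N$ is almost surely a function of $Z$. Combining Theorem 5.1 with Theorem 3.1, Proposition 3.4 and Theorem 4.1 gives a dichotomy.

**Corollary 5.2 (When a lifetime guarantee exists).** *Consider independent rounds of the honest sender.*

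*(a) If the message determines a non-constant attribute of the record, then under every seeding a keyless conforming sender can convey any finite secret with probability arbitrarily close to $1$.*

*(b) Otherwise, under rejection seeding and the monitor (6), every causal sender in the setting of Theorem 4.1 satisfies*
$$\Pr[d_\xi=M\text{ and no alarm}]\le\sqrt{2^\kappa/\alpha}\;2^{-\vartheta m},\qquad\vartheta=\frac{(1-\rho_0^2)^2}{80000\,L^4}>0.$$

Case (b) applies whenever one message is possible under every record, as it is for a language model sampled without truncation. It extends to varying contexts with the worst values of $\rho_0$ and $L$.

Both the seeds and their secrecy are needed. Without seeds, $\rho=1$ for every non-constant message. If the receiver sees the seeds, its effective message is $(R,Z)$, and $\rho=1$ unless the seed determines $Z$.

### 5.2 Discreet Honest Senders

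Call the honest sender *$\varepsilon$-discreet* if $e^{-\varepsilon}\le P_n(z)/\beta(z)\le e^{\varepsilon}$ for all $n,z$ in every context. Local differential privacy with parameter $\varepsilon$ implies this condition.

**Theorem 5.3 (Nearly blind guessing).** *Let the honest sender be $\varepsilon$-discreet with $0<\varepsilon\le1/64$, and use rejection seeding. Then $(s,u)\in\mathcal H$ whenever $0<u\le\min\{s,1/2\}$ and $u(1-s)\ge16\varepsilon$. In particular, every causal sender in the setting of Theorem 4.1 satisfies*
$$\Pr[d_\xi=M\text{ and no alarm}]\le2^{-m+4\sqrt\varepsilon\,(2m+\kappa+\log(1/\alpha))},$$
*and every conforming causal sender satisfies $I(M;V\mid\xi)\le64\varepsilon\,H(M,\xi)$.*

The two consequences use $u=1-s=4\sqrt\varepsilon$ and $(s,u)=(1/2,32\varepsilon)$, respectively. The first choice also gives $\theta\ge1-8\sqrt\varepsilon$.

This order is optimal. A sender that reports a fair bit correctly with probability $1/2+\varepsilon/4$ is $\varepsilon$-discreet and has $\Delta=\varepsilon/4$. By Theorem 5.1(a) and Proposition 3.4, each of its seedings has $\theta\le1-\sqrt\varepsilon/2$.

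In [1, Theorem 5.1], discretion helps the attacker because it makes selection harder to detect. With hidden seeds it helps the auditor.

**What the monitor learns.** The seed and message together can reveal more about an honest record than the message alone. This is unavoidable. For centred $f(N)$, let $F=\mathbb E[f\mid R,Z]$ and $\varphi=\mathbb E[f\mid Z]$. Since $\mathbb E[F\mid R]=0$,
$$\|\varphi\|_2^2=\mathbb E\bigl[F(\varphi-\mathbb E[\varphi\mid R])\bigr]\le\rho\|F\|_2\|\varphi\|_2.$$
So the monitor explains at least $\rho^{-2}$ times as much of the variance of $f$ as the receiver does. The amount can still be small. Under Gumbel seeding, $N$ and $(R,Z)$ are within total variation $4\Delta$ of being independent, by (11) below.

### 5.3 Canonical Interfaces

In the routing task of [1], let $R$ be the true route and $Z$ the output of the canonical interface. Suppose that rounds are independent, the monitor knows the routes, and the receiver sees only the outputs. In one round, routing error $\varepsilon$ limits the recovery of a fair bit to $1/2+\varepsilon$ [1, Proposition 5.3].

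**Corollary 5.4 (Lifetime leakage through an interface).** *The following hold for keyless conforming causal senders and secrets independent of the routes.*

*(a) If more outputs than routes have positive probability, every finite secret can be recovered with probability arbitrarily close to $1$.*

*(b) Suppose that the outputs are the routes, and that $\Pr[Z\ne R\mid R=r]$ and $\Pr[Z\ne R\mid Z=r]$ are at most $\varepsilon$ for all $r$. Then a fair bit is recovered with probability at most $1/2+\sqrt\varepsilon$.*

*(c) For two equally likely routes with symmetric error $\varepsilon\le1/2$, recovery arbitrarily close to $1/2+(2/\pi)\arcsin\sqrt\varepsilon$ is attainable.*

The interface of [1] has 16 routes and a seventeenth output, `REJECT`. If all 17 outputs can occur, it falls under (a), however small the error rate.

## 6. Related Work

**Passive auditing and collusion.** The audit without trusted pairings, the law-preserving sender and the canonical interface are taken from Pandey et al. [1]. Their analysis builds on the coupling view of steganography [5]. Tailor [4] bounds transcript leakage under a verifier by a sum of per-turn budgets. Our bounds contain no sum over rounds.

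**Verification with fixed seeds.** The closest defence is that of Rinberg et al. [2], who replay logged prompts under a fixed seed and bound the rate of exfiltration. They already consider a decoder that is denied the seed, and that idea is theirs. Ortega-Fernandez et al. [3] add anytime-valid control of false alarms. They report low-rate attacks that escape detection in their experiments, and note that small secrets remain exposed. Our monitor does not know the private part of the prompt, and we bound the probability of undetected recovery over the whole lifetime. Their monitors, unlike ours, are practical.

**Covert and steganographic communication.** It is known that covert communication needs a key when the warden has the better channel [6]. A state known to the transmitter but hidden from the warden can help the transmitter [7]. We use the opposite arrangement and design the state. Cryptographic steganography defeats efficient monitors with a short key [8], or even without one [9]. This is consistent with Theorem 4.1, whose monitor is computationally unbounded.

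**Correlation and randomness extraction.** Our rank condition is the one that Beigi, Etesami and Gohari [10] found for the impossibility of extraction from generalised Santha–Vazirani sources. Their martingale extractor is a precursor of our attack at $\rho=1$. The least singular value also governs perfect privacy [11]. Theorem 3.1(a) and Lemma 3.2 are causal analogues of the tensorisation of maximal correlation [12] and of hypercontractivity [13]. The entropy form used in Appendix A.2 follows the approach of [14]. Bogdanov and Mossel [15] used hypercontractivity to bound agreement on random strings, where the exponent $(1-\rho)/(1+\rho)$ also appears. The use of one block per secret is pulse-position coding, as in [16].

**Shared-seed sampling.** Gumbel seeding is the finite form of the Poisson functional representation [17]. The pairwise agreement estimate in Appendix A.4 is standard for this coupling [18]. Those works control entropy and disagreement probabilities. An audit needs control of every function of the message at once, which Theorem 5.1 provides.

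## 7. Conclusion

A passive audit can protect a secret for the lifetime of an adaptive agent when the monitor shares fresh randomness with the sender and withholds it from the receiver. One-round quantities determine the compatible correlation and the recovery exponent exactly. Suitable seeds exist unless honest messages already disclose an attribute with certainty.

The guarantees need the exact reference law, and honest records that are fresh apart from a bounded persistent part. They limit the fraction of a secret that leaks, so a long secret can still lose many bits. We have not determined the exact recovery probability of a single bit, and the constant in Corollary 5.2 is too small for practical use. It remains open to treat records that evolve as a hidden Markov chain, and to find classes of decoders for which (6) can be evaluated efficiently.

## Appendix A. Proofs

Both attacks use the following observation for a stationary audit. Let $W_t>0$ be a function of $O^t$ such that
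$$\mathbb E_0[W_t\mid O^{t-1},R_t]=W_{t-1}. \tag{7}$$
Then $\beta_{R_t}(z)\,W_t|_{Z_t=z}/W_{t-1}$ is a probability kernel. These kernels define a causal sender with density $W_T/W_0$. Property (7) is preserved by affine combinations and by stopping at a stopping time of $(O^t)$.

### A.1 Lifetime Correlation

*Proof of Theorem 3.1(a).* Let $f(M)$ and $d(V)$ have mean $0$ and variance $1$. Put $F_t=\mathbb E[f\mid O^t]$ and $Y_t=\mathbb E[d\mid O^t]$, and let $\mathcal G_t$ be generated by $(O^{t-1},X_t,R_t)$. Freshness gives $\mathbb E[F_t\mid\mathcal G_t]=F_{t-1}$. Hence
$$\mathbb E[fd]=\sum_t\mathbb E[(F_t-F_{t-1})Y_t]=\sum_t\mathbb E\bigl[(F_t-F_{t-1})(Y_t-\mathbb E[Y_t\mid\mathcal G_t])\bigr].$$
By conformance, $Y_t$ can be computed under $P_0$, so it is a function of $(c_t,Z_t)$. Also $(R_t,Z_t)$ has law $\lambda_{c_t}$ given $(O^{t-1},X_t)$. By (1),
$$\sum_t\mathbb E\operatorname{Var}(Y_t\mid\mathcal G_t)\le\rho^2\sum_t\mathbb E\operatorname{Var}(Y_t\mid O^{t-1},X_t)\le\rho^2\sum_t\mathbb E(Y_t-Y_{t-1})^2=\rho^2.$$
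Since $\sum_t\mathbb E(F_t-F_{t-1})^2\le1$, the Cauchy–Schwarz inequality gives $\mathbb E[fd]\le\rho$. ∎

*Proof of Theorem 3.1(b).* The upper bounds follow from (a). For the lower bounds assume $\rho>0$. Let $\varphi$ attain (1) with mean $0$ and variance $1$, and put $\psi=(\varphi-\mathbb E[\varphi\mid R])/\rho$. Then $\mathbb E[\psi\mid R]=0$, $\mathbb E\psi^2=1$ and $\mathbb E\psi\varphi=\rho$. Define
$$S_t=T^{-1/2}\sum_{i\le t}\psi(R_i,Z_i),\qquad U=T^{-1/2}\sum_{i\le T}\varphi(Z_i).$$
Under $P_0$, the pair $(S_T,U)$ converges in law to standard Gaussians $(G,G')$ with correlation $\rho$.

Let the secret have law $\omega$ with full support. Partition $\mathbb R$ into intervals $I_v$ of Gaussian measure $\omega(v)$. Fix $0<\delta<1$, let $G''$ be another standard Gaussian, and put
$$F_v(x)=\delta\omega(v)+(1-\delta)\Pr\bigl[\sqrt{1-\delta^2}\,x+\delta G''\in I_v\bigr].$$
The vector $F(x)$ is a probability vector with entries at least $2\eta:=\delta\min_v\omega(v)$. Its first two derivatives are bounded, and $\mathbb EF(G)=\omega$.

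Let $K_t=\mathbb E_0[F(S_T)\mid O^t]$. Then $K_t=f_t(S_t)$, where $f_t$ obeys the same derivative bounds as $F$. Since $\mathbb E[\psi\mid R]=0$, Taylor's theorem shows that both $\mathbb E_0[K_t\mid O^{t-1},R_t]$ and $K_{t-1}$ equal $f_t(S_{t-1})+O(1/T)$, uniformly. Their difference $e_t$ is therefore a martingale difference of size $O(1/T)$. Put
$$W_t=\omega+\sum_{i\le t}\bigl(K_i-\mathbb E_0[K_i\mid O^{i-1},R_i]\bigr)=K_t+(\omega-K_0)-\sum_{i\le t}e_i.$$
The entries of $W_t$ sum to $1$, satisfy (7), and have increments $O(T^{-1/2})$. We have $K_0\to\omega$, so Doob's inequality gives $\max_t|W_t-K_t|\to0$ in probability.

Stop $W$ when an entry first falls below $\eta$. For large $T$ the stopped process is positive. The probability of stopping tends to $0$, because all entries of $K_t$ are at least $2\eta$.

On secret $v$, use the sender defined by the stopped process $W_t(v)$. Then $\Pr[M=v,O=o]=P_0(o)W_T(v)$, so the sender conforms. For every interval $I$,
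$$\Pr[M=v,\ U\in I]\ \xrightarrow{T\to\infty}\ \mathbb E\bigl[F_v(G)\mathbf 1\{G'\in I\}\bigr]\ \xrightarrow{\delta\to0}\ \Pr[G\in I_v,\ G'\in I].$$

Let the receiver output the $v$ with $U\in I_v$. If $\rho=1$ then $G'=G$, and the limiting success probability is $1$. For a fair bit it is $\Pr[GG'>0]=\frac12+\frac1\pi\arcsin\rho$. Finally, take $\omega$ uniform on more and more values. Step functions on the intervals $I_v$ approximate the identity in Gaussian $L^2$, which gives functions of $M$ and $U$ whose correlation tends to $\rho$. ∎

### A.2 The Recovery Exponent

*Proof of Theorem 3.3(a).* Given $(M,\xi)=(v,j)$, conformance implies that the density $q$ exists and is at most $2^{m+\kappa}$. Apply (5) to $y=\mathbf 1\{d(V,j)=v\}$. The conditional success probability is at most $2^{u(m+\kappa)}P_0[d(V,j)=v]^s$. Averaging over $v$ and using concavity gives the first claim.

For the second, condition on a value of $(M,\xi)$ and let $y$ be the density of the conditional law of $V$ with respect to its reference law. Jensen's inequality in (5) gives $s\,\mathbb E_Q\log y\le u\,\mathbb E_Q\log q$. By conformance, averaging gives $sI(M,\xi;V)\le uI(M,\xi;O)\le uH(M,\xi)$. It remains to note that $I(M;V\mid\xi)\le I(M,\xi;V)$. ∎

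*Proof of Theorem 3.3(b).* Part (a) gives $p\le2^{-\theta(\gamma)m}$. We construct a matching attack in three steps.

**Step 1: duality.** For a law $\nu\ll\lambda$ put
$$A(\nu)=\mathrm{KL}(\nu_R\|\pi),\qquad B(\nu)=\mathbb E_\nu\log\frac{\nu(Z\mid R)}{\beta_R(Z)},\qquad C(\nu)=\mathrm{KL}(\nu_Z\|\beta).$$
We claim that if $0<u\le s\le1$ and
$$sC(\nu)\le A(\nu)+uB(\nu)\qquad\text{for all }\nu, \tag{8}$$
then $(s,u)\in\mathcal H$. By continuity it suffices to check (2) for $g=y^s$ with $y>0$. Put $w(r)=\mathbb E[y^{s/u}\mid R=r]$, and choose $\nu_R\propto\pi w^u$ and $\nu(z\mid r)=\beta_r(z)y(z)^{s/u}/w(r)$. Direct substitution gives
$$\log\mathbb E\,w(R)^u=s\,\mathbb E_\nu\log y-A(\nu)-uB(\nu).$$
Jensen's inequality gives $\mathbb E_\nu\log y\le C(\nu)+\log\mathbb Ey$. With (8), this proves the claim.

Let $\mathcal K$ be the set of finite non-negative combinations of the triples $(A(\nu),B(\nu),C(\nu))$. Define
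$$E^*=\inf\{A+x:\ (A,B,C)\in\mathcal K,\ x\ge0,\ x\ge1-C,\ B\le1+\gamma\}.$$
This convex programme has a finite value, and the point $A=B=C=0$, $x=2$ is strictly feasible. By Lagrange duality there are $s,u\ge0$ such that
$$A+x+s(1-C-x)+u(B-1-\gamma)\ge E^*$$
on $\mathcal K\times[0,\infty)$. Letting $x\to\infty$ gives $s\le1$. Scaling within $\mathcal K$ gives (8), and the origin gives $s-(1+\gamma)u\ge E^*$.

If $E^*>0$ then $u<s$. If $u=0$, we may increase it by an arbitrarily small amount without losing (8). The claim now gives $E^*\le\theta(\gamma)$, which is trivial if $E^*=0$. It therefore suffices to show, for each $(A,B,C)\in\mathcal K$ with $B\le1+\gamma$, that
$$p(m,\lfloor\gamma m\rfloor)\ge2^{-m(A+(1-C)_+)-o(m)}. \tag{9}$$

**Step 2: a trial sender.** Write the triple as a combination of laws $\nu_k$ with weights $a_k$. A *block* consists of $\lfloor a_km\rfloor$ rounds labelled $\nu_k$, for each $k$. Let $\nu^i$ be the label of its $i$th round. Use $J=2^{m+\lfloor\gamma m\rfloor}$ blocks, one for each pair of secret and key.

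In its own block the trial sender uses the kernels $\nu^i(\cdot\mid r)$, or $\beta_r$ where these are undefined. In all other blocks it uses $\beta_r$.

Put $e=m^{2/3}$. Call a block *good* if each pair $(R_i,Z_i)$ lies in the support of $\nu^i$ and

1. $\sum_i\log(\nu^i_R(R_i)/\pi(R_i))\le mA+e$;
2. every partial sum of $\log(\nu^i(Z_i\mid R_i)/\beta_{R_i}(Z_i))$ is at most $mB+e$;
3. $\sum_i\log(\nu^i_Z(Z_i)/\beta(Z_i))\ge mC-e$.

Under $\bigotimes_i\nu^i$, each sum has $O(m)$ independent bounded terms with non-negative means. The total means are within $O(1)$ of $mA$, $mB$ and $mC$. By Kolmogorov's inequality, the block is good with probability at least $1/2$ for large $m$. Changing measure with condition 1, the trial sender's own block is good with probability at least $2^{-mA-e-1}$.

The receiver examines the $2^m$ blocks belonging to its key and picks uniformly among those that satisfy condition 3. An undistorted block satisfies it with probability at most $2^{-mC+e}$, by Markov's inequality. So with probability at least $3/4$ there are at most $4\cdot2^{m(1-C)+e}$ false matches.

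Let $\ell_b(t)$ be the density of $O^t$ when block $b$ is distorted, and put $q_t=J^{-1}\sum_b\ell_b(t)$. The contribution of the undistorted blocks to $q_t$ is a non-negative martingale that starts below $1$. By Ville's inequality it never exceeds $4$, with probability at least $3/4$. A good own block contributes at most $2^{mB+e}/J\le2^{e+1}$.

Put $h=4+2^{e+1}$. Since the blocks are independent,
$$\Pr\bigl[\text{success and }\max_tq_t\le h\bigr]\ge\frac{2^{-mA-e-2}}{1+4\cdot2^{m(1-C)+e}}.$$

**Step 3: exact conformance.** Let $\tau$ be the first time at which $q_t>h$, and let the trial sender use $\beta_r$ after $\tau$. This does not affect the event above. Its density, averaged over secret and key, becomes $q_{T\wedge\tau}$. We have $q_{t\wedge\tau}\le Kh$, where the constant $K\ge1$ bounds all the ratios $\nu_k(z\mid r)/\beta_r(z)$.

Put $\zeta=1/(2Kh)$. The process
$$q'_t=\frac{1-\zeta q_{t\wedge\tau}}{1-\zeta}$$
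is positive, starts at $1$ and satisfies (7), so it defines a causal sender. The final sender tosses a private coin. With probability $\zeta$ it runs the stopped trial sender, and otherwise it runs the sender $q'$. Its averaged density is $\zeta q_{T\wedge\tau}+(1-\zeta)q'_T=1$, so it conforms. Since $\zeta=2^{-o(m)}$, fixing the receiver's best coins proves (9). ∎

### A.3 Exponent and Correlation

*Proof of Proposition 3.4.* For the upper bound, assume $\rho>0$ and let $(s,u)\in\mathcal H$. Insert $g=1+\delta\varphi$ in (2), where $\varphi$ is centred and attains (1). Comparing the terms of order $\delta^2$ gives $\rho^2x\le1/s-1$, where $x=1/u-1$. Hence
$$s-u\le\frac1{1+\rho^2x}-\frac1{1+x}=\frac{(1-\rho^2)x}{(1+\rho^2x)(1+x)}\le\frac{1-\rho}{1+\rho},$$
because $(1+\rho^2x)(1+x)\ge(1+\rho)^2x$.

For the lower bound, assume $\sigma>0$. Let $g\ge0$ with $\|g\|_2=1$, and put $v=\mathbb E(g-1)^2$. We bound the conditional $2$-norm and $4$-norm and then interpolate.

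**The $2$-norm.** Put $G=\|g\|_{2,R}$ and $e=\mathbb E(G-1)^2=2(1-\mathbb EG)$. Let $t=\mathbb E[g^2\mathbf 1\{g>4D\}]$. If $G\le2$ and $g(z)>4D$, then $\sqrt{\beta_R(z)}\le1/(2D)$. Therefore
$$\mathbb E\bigl[g^2\mathbf 1\{g>4D,\,G\le2\}\bigr]\le\sum_{z:\,g(z)>4D}g(z)^2\,\frac{\mathbb E\sqrt{\beta_R(z)}}{2D}\le\frac t2.$$
It follows that $t\le2\,\mathbb E[G^2\mathbf 1\{G>2\}]\le8e$.

Let $h=\min\{g,4D\}^2$ and $G_1=\mathbb E[h\mid R]^{1/2}\le\min\{G,4D\}$. Then $\mathbb E(G-G_1)^2\le\mathbb E(G^2-G_1^2)\le t$. By (1),
$$\sigma^2\operatorname{Var}h\le\mathbb E(G_1^2-1)^2\le25D^2\,\mathbb E(G_1-1)^2\le25D^2(\sqrt e+\sqrt t)^2\le375D^2e.$$
We have $(g-1)^2\le(h-1)^2$ where $g\le4D$, and $(g-1)^2\le g^2$ elsewhere. Since $0\le1-\mathbb Eh\le t\le1$, this gives $v\le\operatorname{Var}h+2t\le400D^2e/\sigma^2$. Thus
$$\mathbb E\|g\|_{2,R}\le1-\frac{\sigma^2v}{800D^2}.$$

**The $4$-norm.** Put $f=g-1$, so that $\mathbb Ef\le0$. For fixed $r$ and $0\le x<1$, let $\Phi(x)=\|1+xf\|_{4,r}^4$. The Cauchy–Schwarz inequality gives $(\sqrt\Phi)''\le\Phi''/(2\sqrt\Phi)\le6\|f\|_{4,r}^2$. By Taylor's theorem,
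$$\|g\|_{4,r}^2\le1+2\,\mathbb E[f\mid R=r]+3\|f\|_{4,r}^2.$$
Moreover, $\mathbb E\|f\|_{4,R}^2\le\sum_zf(z)^2\,\mathbb E\sqrt{\beta_R(z)}\le Dv$. Hence $\mathbb E\|g\|_{4,R}\le\sqrt{1+3Dv}\le1+\tfrac32Dv$.

**Interpolation.** Let $\tau=\sigma^2/(1250D^3)$ and $u=(1-\tau)/2+\tau/4$. The inequalities of Hölder and of the means give $\|g\|_{1/u,r}\le(1-\tau)\|g\|_{2,r}+\tau\|g\|_{4,r}$. Therefore
$$\mathbb E\|g\|_{1/u,R}\le1-\frac{\sigma^2v}{D^2}\Bigl(\frac{1-\tau}{800}-\frac3{2500}\Bigr)\le1.$$
So $(1/2,u)\in\mathcal H$, and $1/2-u=\sigma^2/(5000D^3)$. ∎

### A.4 Optimal Seeds

Let $Z$ and $Z'$ be conditionally independent copies given $R$. For centred $\varphi$,
$$\mathbb E\operatorname{Var}(\varphi\mid R)=\tfrac12\mathbb E(\varphi(Z)-\varphi(Z'))^2\le2\,\mathbb E\bigl[\varphi(Z)^2\mathbf 1\{Z\ne Z'\}\bigr].$$
Consequently
$$\rho^2\le2\max_z\Pr[Z'\ne z\mid Z=z]. \tag{10}$$
For a seeding, $Z'=Z_{N'}$ with an independent record $N'$. Write $\Delta_z=\operatorname{TV}(P_{N\mid Z=z},\mu)$. By Bayes' rule,
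$$\mathbb E(P_N(z)-\beta(z))_+=\mathbb E(\beta(z)-P_N(z))_+=\beta(z)\Delta_z.$$

*Proof of Theorem 5.1(a).* Centred functions of $R$ and of $N$ form orthogonal subspaces. Hence $\operatorname{Var}\mathbb E[\varphi\mid R]+\operatorname{Var}\mathbb E[\varphi\mid N]\le\operatorname{Var}\varphi$, which gives $\rho\ge\rho_0$.

For $\varphi=\mathbf 1\{Z=z\}$ we have $\operatorname{Var}\varphi\le\beta(z)$. By Jensen's inequality over $N'$,
$$\mathbb E\operatorname{Var}(\varphi\mid R)=\Pr[Z_N=z\ne Z_{N'}]\ge\mathbb E(P_N(z)-P_{N'}(z))_+\ge\beta(z)\Delta_z.$$
Thus $\rho^2\ge\Delta$. ∎

*Proof of Theorem 5.1(b).* Fix $n,n',z$ and put $p=\min\{P_n(z),P_{n'}(z)\}$. If $p>0$, conditioning on $E_z$ gives
$$\Pr[Z_n=Z_{n'}=z]=\Bigl(\sum_x\max\Bigl\{\frac{P_n(x)}{P_n(z)},\frac{P_{n'}(x)}{P_{n'}(z)}\Bigr\}\Bigr)^{-1}\ge\frac p{1+\operatorname{TV}(P_n,P_{n'})}.$$
With $\tau_n=\operatorname{TV}(P_n,\beta)$, this probability is at least $p-P_{n'}(z)\tau_n-P_n(z)\tau_{n'}$. That bound also holds when $p=0$. Since $\mathbb E\tau_N=\sum_z\beta(z)\Delta_z\le\Delta$, averaging over the two records gives
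$$\Pr[Z_N=z\ne Z_{N'}]\le\mathbb E(P_N(z)-P_{N'}(z))_++2\beta(z)\,\mathbb E\tau_N\le4\Delta\beta(z). \tag{11}$$
Now apply (10). ∎

*Proof of Theorem 5.1(c).* Under every record, each candidate is accepted with probability $1/L$, and the accepted candidate has law $P_n$ independently of its index. Let $\varphi$ be centred. Put $m_n=\mathbb E[\varphi\mid N=n]$ and $K\varphi(z)=\mathbb E[m_N\mid Z=z]$. Conditioning on $Y_i$ changes the mean of $\varphi(Z_n)$ only if candidate $i$ is reached and accepted, so
$$\mathbb E[\varphi(Z_n)\mid Y_i=z]=m_n+\Bigl(1-\frac1L\Bigr)^{i-1}\frac{P_n(z)}{L\beta(z)}\bigl(\varphi(z)-m_n\bigr).$$
Let $F=\mathbb E[\varphi(Z)\mid R]=\sum_n\mu(n)\varphi(Z_n)$. Averaging over $n$ gives
$$\mathbb E[F\mid Y_i]=\frac1L\Bigl(1-\frac1L\Bigr)^{i-1}(\varphi-K\varphi)(Y_i).$$
The $Y_i$ are independent, so Bessel's inequality yields
$$\operatorname{Var}F\ge\sum_i\operatorname{Var}\mathbb E[F\mid Y_i]=\frac{\|\varphi-K\varphi\|_2^2}{2L-1}.$$
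Finally, $\langle\varphi,K\varphi\rangle=\mathbb Em_N^2\le\rho_0^2\|\varphi\|_2^2$. Hence $\|\varphi-K\varphi\|_2\ge(1-\rho_0^2)\|\varphi\|_2$, which proves the bound on $\rho$.

For $D$, let $a_i$ be the $\mu$-mass of the records that reject the first $i-1$ candidates. It is independent of $Y_i$ and has mean $(1-1/L)^{i-1}$. Since $\beta_R(z)\le\sum_ia_i\mathbf 1\{Y_i=z\}$,
$$\mathbb E\sqrt{\beta_R(z)}\le\beta(z)\sum_i\mathbb E\sqrt{a_i}\le\frac{\beta(z)}{1-\sqrt{1-1/L}}\le2L\beta(z).\qquad∎$$

### A.5 Discreet Senders

*Proof of Theorem 5.3.* We first show that if $a\ge2$ and $0\le l\le g\le h$ on any probability space, then
$$\|g\|_a-\|g\|_1\le\tfrac32a\,(\sqrt h-\sqrt l)^2. \tag{12}$$
This is immediate if $l=0$. Otherwise put $x=\frac12\ln(h/l)$. The function $\Psi(t)=\ln\mathbb Eg^t$ has $\Psi(0)=0$. Its second derivative is the variance of $\ln g$ under a tilted law, so $\Psi''\le x^2$. Thus $\Psi(t)-t^2x^2/2$ is concave, which gives $\Psi(a)/a-\Psi(1)\le(a-1)x^2/2$. Therefore
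$$\|g\|_a-\|g\|_1\le h\min\{1,(a-1)x^2/2\}\le\tfrac a2\,h\min\{1,x^2\}.$$
Since $\min\{1,x^2\}\le3(1-e^{-x})^2$ and $h(1-e^{-x})^2=(\sqrt h-\sqrt l)^2$, inequality (12) follows.

Under rejection seeding, every acceptance threshold is at least $e^{-2\varepsilon}$. Let $J$ be the first index with $U_J\le e^{-2\varepsilon}$. Then $\beta_R$ is supported on $\{Y_1,\dots,Y_J\}$. The index $J$ is independent of the candidates, and
$$\mathbb E[J\mathbf 1\{J\ge2\}]=e^{2\varepsilon}-e^{-2\varepsilon}\le5\varepsilon.$$

Let $g\ge0$ with $\mathbb Eg=1$, and put $v=\mathbb E(\sqrt g-1)^2$. Apply (12) under $\beta_R$ with $a=1/u$. This gives
$$\|g\|_{1/u,R}-\|g\|_{1,R}\le\frac3u\,\mathbf 1\{J\ge2\}\sum_{i\le J}\bigl(\sqrt{g(Y_i)}-1\bigr)^2.$$
Taking expectations, $\mathbb E\|g\|_{1/u,R}\le1+15\varepsilon v/u$.

For the other side of (2), apply Jensen's inequality twice under the law $g\beta$:
$$\ln\|g\|_{1/s}\ge(1-s)\,\mathbb E[g\ln g],\qquad\mathbb E[g\ln g]\ge-2\ln\mathbb E\sqrt g\ge v.$$
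So $\|g\|_{1/s}\ge1+(1-s)v$, and (2) holds when $u(1-s)\ge16\varepsilon$. The two stated consequences follow from Theorems 4.1 and 3.3(a). ∎

### A.6 Canonical Interfaces

*Proof of Corollary 5.4.* In (a), the matrix $(\beta_r(z))$ has more columns than rows, so $\rho=1$. In (b),
$$\Pr[Z'\ne z\mid Z=z]\le\Pr[R\ne z\mid Z=z]+\Pr[Z'\ne z\mid R=z]\le2\varepsilon,$$
so (10) gives $\rho\le2\sqrt\varepsilon$. In (c), $\sigma=1-2\varepsilon$, so $\rho=2\sqrt{\varepsilon(1-\varepsilon)}$ and $\arcsin\rho=2\arcsin\sqrt\varepsilon$. Each claim now follows from Theorem 3.1. ∎
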